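# HOW MANY INTERPRETATIONS CAN DISTRIBUTED BELIEF REVISION SUSTAIN?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** When the message-passing scheme for belief revision (max-product) is run on a network with loops, an interpretation may outlive the evidence that induced it. This paper asks how many interpretations can do so in a single network. For $n$ binary hypotheses with pairwise interactions, at most one per pair, and with tied beliefs excluded, we show that the largest possible number is $2^{\,n-\Theta(\log^2 n)}$. For large $n$, the coefficient of $(\log_2 n)^2$ lies between 0.6 and 2.41. Both bounds come from one quantity, the least rank of a symmetric matrix with unit diagonal whose other entries are at most about $1/2$ in magnitude. Noisy-OR diagnosis networks already attain $2^{\,n-O(\log^2 n)}$.

## 1. Introduction

Two physicians may read the same chart and defend different diagnoses because one of them once saw a laboratory report that was later withdrawn. The report is gone, but the beliefs it induced now support one another. A diagnosis held in this way is partly a record of its holder's past, and one may ask how detailed that record can be.

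Pearl [1986], having introduced a distributed scheme for finding the most likely interpretation of the evidence, offered two accounts of such hysteresis. In the first, neighboring concepts reinforce each other directly, like magnetic spins. In the second, which he preferred, no message is echoed back along the link it came from, but messages are allowed to travel around loops. This paper measures how much memory the second mechanism can hold. We count the interpretations that can be at equilibrium in one network under one body of evidence.

For the first mechanism the answer is known. Its stable states are the strict local maxima of a quadratic function [Hopfield 1982], and Spink [2013] proved Holzman's conjecture that there are at most $\binom{n}{\lfloor n/2\rfloor}$ of them, a bound that is attained. Hastings [2016] treated sparse functions and maxima under changes of several variables. For the second mechanism, Weiss & Freeman [2001] showed that equilibria are optimal against changes on induced trees and single loops, and Vinyals et al. [2010] bounded their quality. Counts of equilibria have been obtained for belief *updating*, whose equations are algebraic [Knoll et al. 2016; Watanabe 2026].

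We work with $n$ binary hypotheses, pairwise interactions (at most one per pair) and untied beliefs. Throughout, $\log$ is to base 2. Spink's theorem implies that such a network falls short of remembering all $n$ bits by at least $\frac12\log n$ bits. We show that, for large $n$, the least possible shortfall lies between

$$0.6\log^2 n\quad\text{and}\quad 2.41\log^2 n .$$

Thus belief revision can retain all but a vanishing fraction of the $n$ bits, yet it sustains fewer interpretations than direct feedback by a superpolynomial factor. The latter fact cannot be deduced from the Weiss-Freeman optimality property (Section 5). Our proof shows that every network with very many equilibrium interpretations contains an approximation to the identity matrix of very low rank.

## 2. Review of Belief Revision in Pairwise Networks

Consider a Bayesian network whose root nodes include $n$ hypotheses with values $x_i=\pm1$. All other nodes are instantiated, and each finding has at most two uninstantiated parents. Priors and likelihoods are positive. Findings that share the same two parents are merged into one. The posterior then has the form

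$$P(x\mid e)=\alpha\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad(1)$$

where $J$ is symmetric with zero diagonal. Every choice of $h$ and $J$ arises in this way.

Take half the logarithm of the ratio of the two components of each of Pearl's $\pi^*$ and $\lambda^*$ messages, and absorb the constant terms into $h$. The propagation rules become

$$b_i=h_i+\sum_j u_{j\to i},\qquad c_{i\to j}=b_i-u_{j\to i},\qquad u_{i\to j}=\operatorname{sgn}(J_{ij})\operatorname{clip}\big(c_{i\to j},|J_{ij}|\big),\qquad(2)$$

where $\operatorname{clip}(c,g)$ is the point of $[-g,g]$ nearest to $c$. Hypothesis $i$ is committed to the sign of $b_i$.

We call an interpretation $x$ *persistent* if some solution of Eq. (2) has $x_ib_i>0$ for all $i$. We write

$$2^{\,n-D(n)}$$

for the largest number of persistent interpretations in any such network with $n$ hypotheses.

The *field* and the *margin* of hypothesis $i$ are

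$$H_i(x)=h_i+\sum_jJ_{ij}x_j,\qquad s_i(x)=x_iH_i(x).$$

Direct feedback sustains $x$ when all margins are positive. Belief revision demands more. We need one sufficient condition and one necessary condition.

**A sufficient condition**

Call $x$ *locked* if

$$s_i(x)>2\max_j|J_{ij}|\quad\text{for all } i.\qquad(3)$$

Put $u_{i\to j}=J_{ij}x_i$. Then $b_i=H_i(x)$ and $x_ic_{i\to j}>|J_{ij}|$, so Eq. (2) holds and $x$ is persistent.

These are also the messages sent when the hypotheses are instantiated to $x$. Hence, if a locked interpretation is asserted and the assertion is then retracted, no message changes, whatever the order of activation. Since (3) is strict, this behavior survives small changes in the parameters and messages.

**A necessary condition**

Every persistent $x$ satisfies

$$s_i(x)>\sum_{j\ne i}\big(2J_{ij}x_ix_j-s_j(x)\big)_+\quad\text{for all } i,\qquad(4)$$

where $y_+=\max(y,0)$. This expresses optimality against changing a star in the unwrapped tree of Weiss & Freeman [2001]. The leaves of the star may be linked in the network itself.

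To prove (4), relabel values so that every $x_i=1$. We first show that $u_{j\to i}\le J_{ij}$ on every link. This is clear if $J_{ij}\ge0$. If $J_{ij}=-g<0$, put $a=-u_{j\to i}$ and $a'=-u_{i\to j}$, and assume by symmetry that $a\le a'$. Then $a=\operatorname{clip}(b_j+a',g)$ and $b_j+a'>a$. Clipping lowers its argument only when it returns $g$, so $a=a'=g$, as required.

It follows that $s_j\ge b_j>0$ and $c_{j\to i}\le s_j-J_{ij}$. If $J_{ij}>0$, then $c_{j\to i}=b_j-u_{i\to j}>-J_{ij}$, and so $u_{j\to i}\le c_{j\to i}\le s_j-J_{ij}$. In all cases, therefore,

$$J_{ij}-u_{j\to i}\ge(2J_{ij}-s_j)_+ .$$

The left sides sum over $j$ to $s_i-b_i<s_i$, which proves (4).

## 3. Counting Commitments in Multiply-Connected Networks

Let $\rho(n,\theta)$ be the least rank of a real symmetric matrix of order at least $n$ whose diagonal entries are 1 and whose other entries lie in $[-\theta,\theta]$.

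**Theorem.** *For every fixed $0<\epsilon<\frac12$ and all sufficiently large $n$,*

$$\big(\tfrac12-\epsilon\big)\,\rho\big(n^{1-\epsilon},\tfrac12+\epsilon\big)\log n\;\le\; D(n)\;\le\;\big(\tfrac12+\epsilon\big)\,\rho\big(n,\tfrac12-\epsilon\big)\log n.\qquad(5)$$

*Consequently, for all sufficiently large $n$,*

$$0.6\log^2n\le D(n)\le2.41\log^2n.\qquad(6)$$

*The upper bounds on $D(n)$ hold even if only locked interpretations are counted.*

We first build a network from a matrix, and then recover a matrix from an extremal network.

**Building the network**

The idea of penalizing deviations from linear constraints appears in the examples of Spink [2013] and Hastings [2016]. Here the constraints must also produce the margin (3).

Fix $0<\theta<\frac12$ and put $\gamma=1-2\theta$. Let $M$ be an $n\times n$ matrix of rank $r=\rho(n,\theta)$ as in the definition, and set $J=\mathrm{Id}-M$. Then

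$$s_i(x)=1+x_i(h-Mx)_i.\qquad(7)$$

By Hoeffding's inequality and a union bound, at least half of all $x$ satisfy $\|Mx\|_\infty\le T$, where $T=\sqrt{2n\ln4n}$. In an $r$-dimensional normed space, a ball of radius $T$ can be covered by $(1+8T/\gamma)^r$ balls of radius $\gamma/4$. Applying this to the column space of $M$, we find a vector $g$ for which

$$\mathcal S=\{x:\|Mx-g\|_\infty\le\gamma/4\}\quad\text{satisfies}\quad|\mathcal S|\ge2^{n-1}(1+8T/\gamma)^{-r}.\qquad(8)$$

Choose any $h$ with $\|h-g\|_\infty\le\gamma/2$. By Eq. (7), every $x\in\mathcal S$ has $s_i(x)\ge1-3\gamma/4>2\theta$ and is therefore locked. Since $\log(1+8T/\gamma)=(\frac12+o(1))\log n$, this proves the right side of (5).

To estimate $\rho$, take $M$ to be the Gram matrix of unit vectors in $\mathbb R^r$ chosen greedily. The cap $\{v:v\cdot w>\theta\}$ occupies at most a fraction $(1-\theta^2)^{r/2}$ of the sphere, because the cone over it fits in a ball of radius $\sqrt{1-\theta^2}$. Each chosen vector excludes two caps, so

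$$\rho(n,\theta)\le\left\lceil\frac{2\log 2n}{-\log(1-\theta^2)}\right\rceil.\qquad(9)$$

As $1/\log(4/3)<2.41$, taking $\theta$ near $\frac12$ proves the right side of (6).

**Finding a common scale**

For the converse, fix $\epsilon$, let $n$ be large, and take a network whose set $\mathcal F$ of persistent interpretations has size $2^{n-K}$, with $K=D(n)=O(\log^2n)$. Put $k=\lceil\log^3n\rceil$, so that $K+1\le k$. A set of hypotheses is *large* if it has at least $n/(\log n)^C$ members, where $C$ depends only on $\epsilon$.

Let $\mu$ be the uniform distribution on $\mathcal F$. The *deficiency* of a set of hypotheses is its size minus the entropy of its values under $\mu$. By subadditivity of entropy, the deficiencies of disjoint sets sum to at most $K$.

The couplings $J_{ij}$ may be of very different magnitudes, so we first look for a large set with a single scale. Let $\sigma_i>0$ be the greatest number with $\mu(s_i\ge\sigma_i)\ge1/(2k)$. Then $\mu(s_i>\sigma_i)<1/(2k)$. Call a sequence of distinct hypotheses *light* if each member $i$ satisfies

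$$2\sum_{j\text{ before }i}|J_{ij}|\le\sigma_i .$$

*A light sequence has fewer than $2k^2$ members.* The proof is an entropy version of the variable-fixing argument of Hastings [2016]. Reveal the values outside the sequence, and then those of the sequence from last to first. When the turn of $i$ comes, any $x,y\in\mathcal F$ consistent with the revealed values have $|H_i(x)-H_i(y)|\le\sigma_i$. If $s_i(x)\ge\sigma_i$, then $x_iH_i(y)\ge0$, and $s_i(y)>0$ forces $y_i=x_i$. So with probability at least $1/(2k)$ the value of $i$ is already determined. Each member thus loses at least $1/(2k)$ bits in the chain rule for entropy, and there are at most $2kK<2k^2$ members.

Call a pair *biased* if $|\mathbb E_\mu x_ix_j|>\frac12$. The binary entropy of $\frac14$ is less than $\frac56$, so a biased pair has deficiency above $\frac16$. Deleting a maximal family of disjoint biased pairs therefore removes at most $12k$ hypotheses. For any two survivors, the event

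$$J_{ij}x_ix_j=|J_{ij}|,\qquad s_i\le\sigma_i,\qquad s_j\le\sigma_j$$

has probability at least $\frac14-\frac1k\ge\frac15$. We conclude that, among survivors,

$$2|J_{ij}|\le\sigma_i+\sigma_j,\qquad\sum_{j}\big(2|J_{ij}|-\sigma_j\big)_+\le5\sigma_i.\qquad(10)$$

The first inequality follows from (4) at any point of the event. For the second, multiply (4) by the indicator of $s_i\le\sigma_i$ and take expectations.

Group the survivors by $\lfloor\log\sigma_i\rfloor$, choose one representative from each nonempty group, and list the representatives by increasing $\sigma_i$. The $\sigma_j$ preceding $i$ sum to at most $2\sigma_i$, so (10) gives $2\sum_{j\text{ before }i}|J_{ij}|\le7\sigma_i$. We can thus deal the representatives into seven light sequences, appending each to the sequence to which its total absolute coupling is least. Hence there are fewer than $14k^2$ groups, and some group $V$ is large.

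Multiplying $h$ and $J$ by a positive constant does not change $\mathcal F$, so we may assume $\frac12\le\sigma_i<1$ on $V$. Then:

(a) $|J_{ij}|\le1$ for all $i,j\in V$.

(b) $\mu(|H_i|>1)<1/(2k)$ for all $i\in V$.

(c) Any $2k^2$ members of $V$ include a pair with $|J_{ij}|>1/(8k^2)$, since otherwise they would form a light sequence.

**Bounding the spectrum**

Let $N=|V|$, and let $A$ be the restriction of $J$ to $V\times V$. Order its eigenvalues so that $|\nu_1|\ge|\nu_2|\ge\cdots$. We show that

$$\sum_{a\ge d}\nu_a^2\le26k^2N\,4^{(K+1)/d}\qquad(1\le d\le k).\qquad(11)$$

We use the Fourier method of Esseen [1966] and Halász [1977]. Take $Q\subseteq V$ with $|Q|=d$. By (b), at least half of $\mathcal F$ has $|H_i|\le1$ for all $i\in Q$. For $x$ uniform on the whole cube, this event therefore has probability at least $2^{-K-1}$.

Let $\xi_i$, $i\in Q$, be independent, each the sum of two independent uniform variables on $[-1/(2k),1/(2k)]$. Their density is at most $k$. Their characteristic function $\phi$ is nonnegative, and is at least $\frac12$ on $[-1,1]$. Averaging over the whole cube,

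$$2^{-d-K-1}\le\mathbb E_x\prod_{i\in Q}\phi(H_i(x))\le\mathbb E_\xi\prod_{j\in V}\Big|\cos\sum_{i\in Q}\xi_iJ_{ij}\Big| .$$

By (a), each cosine has its argument $y$ in $[-1,1]$, where $|\cos y|\le\exp(-y^2/2)$. Let $G_Q$ be the principal submatrix of $A^2$ on $Q$. If it is nonsingular, the right side is at most

$$k^d\int_{\mathbb R^d}\exp\big(-\tfrac12\xi^{\mathsf T}G_Q\,\xi\big)\,d\xi=k^d(2\pi)^{d/2}(\det G_Q)^{-1/2}.$$

Since $8\pi<26$, we obtain $\det G_Q\le4^{K+1}(26k^2)^d$. This also holds when $G_Q$ is singular.

The sum of $\det G_Q$ over all $Q$ is the $d$-th elementary symmetric function of the $\nu_a^2$. Hence

$$\sum_{a_1,\dots,a_d\text{ distinct}}\nu_{a_1}^2\cdots\nu_{a_d}^2\le N^d\,4^{K+1}(26k^2)^d .$$

Perform the sum on the left one index at a time. Each index is barred from at most $d-1$ values, so the left side is at least $(\sum_{a\ge d}\nu_a^2)^d$. This proves (11).

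**Passing to a matrix of low rank**

Put

$$r=\left\lfloor\frac{(2+\epsilon)(K+1)}{\log n}\right\rfloor=O(\log n),\qquad\eta=k^{-6}.\qquad(12)$$

Let $v_a$ be orthonormal eigenvectors of $A$. Split $A=\sum_a\nu_av_av_a^{\mathsf T}$ as $L+L'+E$, according to whether $a\le r$, $r<a<k$, or $a\ge k$.

Taking $d=r+1$ in (11) gives $\nu_{r+1}^2\le26k^2Nn^{2/(2+\epsilon)}$. As $V$ is large, $|\nu_{r+1}|\le Nn^{-\epsilon/7}$. At least half of the $i\in V$ have $\sum_{a<k}v_a(i)^2\le2k/N$. For any two such indices, the Cauchy-Schwarz inequality gives

$$|L'_{ij}|\le2kn^{-\epsilon/7}\le\eta/2 .$$

Taking $d=k$ in (11) gives $\sum_{i,j}E_{ij}^2\le104k^2N$, so at most $416k^{14}N$ entries of $E$ exceed $\eta/2$ in magnitude. Regard those off the diagonal as edges. By Turán's theorem, a graph of average degree $t$ has an independent set containing at least a fraction $1/(t+1)$ of its vertices. Applying this within the half of $V$ just chosen, we obtain a large set $W$ with

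$$|J_{ij}-L_{ij}|\le\eta\quad\text{for all distinct }i,j\in W,\qquad\operatorname{rank}L\le r.\qquad(13)$$

**Comparing the diagonal with the couplings**

Eq. (13) says nothing about the diagonal of $L$. We now show that, on a large set, the diagonal is negative and its magnitude is at least about twice that of the couplings. Put

$$q=2\lceil2/\epsilon\rceil,\qquad m=k^2(q+1),\qquad\ell_i=\max(-L_{ii},0)+m\eta .$$

Within $W$, draw an arrow from $i$ to $j\ne i$ if $2|J_{ij}|\ge\ell_j+\epsilon\ell_i$. A *star* consists of a center and $q$ leaves to which it sends arrows.

*There cannot be $k^2$ disjoint stars.* Suppose there are, and let $R$ be their union, so that $|R|=m$. For $i\in R$ define

$$\Phi_i(x)=h_i+\sum_{j\notin R}J_{ij}x_j+\sum_{j\in R}L_{ij}x_j .$$

The last sum includes $j=i$. By Eq. (13),

$$s_i(x)\le x_i\Phi_i(x)+\ell_i.\qquad(14)$$

Fix the values outside $R$. The vector $\Phi$ then lies in an affine space of dimension at most $r$. The *record* of $x$ lists the signs ($+$, $0$ or $-$) of the $3m$ quantities $\Phi_i$ and $\Phi_i\pm\ell_i$. By the standard count of faces in a hyperplane arrangement, there are at most $\sum_{t\le r}2^t\binom{3m}{t}\le(6m+1)^r$ records.

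For each record and each star, with center $i$, we exhibit an assignment to the star that no member of $\mathcal F$ with that record can use.

1. If the record says $|\Phi_i|\ge\ell_i$, give $x_i$ the sign opposite to $\Phi_i$. Then $s_i\le0$ by (14), contrary to (4).

2. Otherwise, (14) gives $s_i<2\ell_i$. Choose the leaf values so that $x_j\Phi_j\le0$, whence $s_j\le\ell_j$. Choose $x_i$ so that $J_{ij}x_ix_j=|J_{ij}|$ for at least $q/2$ leaves. Then (4) gives $s_i>(q/2)\epsilon\ell_i\ge2\ell_i$, a contradiction.

Consequently,

$$2^{n-K}\le2^{n-m}(6m+1)^r\big(2^{q+1}-1\big)^{k^2},$$

so $K\ge k^22^{-q-1}-r\log(6m+1)$. For large $n$ this exceeds $k$, which is impossible.

Now delete a maximal family of disjoint stars. This removes fewer than $m$ hypotheses, and each remaining one sends fewer than $q$ arrows to the others. Turán's theorem gives a large set with no arrows, that is, with

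$$2|J_{ij}|<\ell_j+\epsilon\ell_i\quad\text{for all distinct }i,j.\qquad(15)$$

By (c) and (15), fewer than $2k^2$ of its members have $\ell_i\le1/(8k^2)$. Delete these as well. Since $m\eta=O(k^{-4})$, the rest satisfy, uniformly,

$$-L_{ii}=(1-o(1))\ell_i,\qquad\eta=o(\ell_i).$$

Moreover, $\ell_i\le|\nu_1|+m\eta\le N+1$, so $\lfloor\log\ell_i\rfloor$ takes only $O(\log n)$ values. It is therefore constant on a large subset $U$. For distinct $i,j\in U$ with $\ell_j\le\ell_i$, (15) gives

$$2|J_{ij}|<(1+2\epsilon)\ell_j\le(1+2\epsilon)\sqrt{\ell_i\ell_j}.$$

The symmetric matrix

$$M_{ij}=\frac{-L_{ij}}{\sqrt{L_{ii}L_{jj}}}\qquad(i,j\in U)$$

thus has unit diagonal, rank at most $r$, and all other entries at most $\frac12+\epsilon+o(1)$ in magnitude. As $|U|\ge n^{1-\epsilon}$, Eq. (12) yields

$$\rho\big(n^{1-\epsilon},\tfrac12+2\epsilon\big)\le\frac{(2+\epsilon)(K+1)}{\log n}.$$

Applying this with $\epsilon/2$ in place of $\epsilon$ proves the left side of (5).

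**Evaluating the constant**

We bound $\rho$ from below by the polynomial argument of Alon [2009], using the Chebyshev polynomial $T_t$. Let $M$ have order $p$ and rank $r=\rho(p,\theta)$. We have $|T_t|\le1$ on $[-1,1]$, and $T_t(y)\ge\frac12(y+\sqrt{y^2-1})^t$ for $y\ge1$. Since $1/(2\log(2+\sqrt3))<0.264$, for $\theta$ close enough to $\frac12$ and $p$ large there is a $t\le0.264\log p$ with $T_t(1/\theta)\ge\sqrt p$.

The matrix $B_{ij}=T_t(M_{ij}/\theta)$ then has rank at least $(\operatorname{tr}B)^2/\operatorname{tr}(B^2)\ge p/2$. On the other hand, the monomials of degree at most $t$ in $r$ basis rows of $M$ span all rows of $B$. If $r\le1.202\log p$, this gives

$$\operatorname{rank}B\le\binom{r+t}{t}\le p^{\,1.466\log1.466-1.202\log1.202-0.264\log0.264}\le p^{0.998},$$

a contradiction. So $\rho(p,\theta)>1.202\log p$. Substituting in (5) with $\epsilon$ small gives the left side of (6) and completes the proof of the theorem.

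## 4. Illustrating the Persistence of Beliefs

Consider six diseases, where each of $d_1,d_2,d_3$ shares one observed symptom with each of $d_4,d_5,d_6$. Each symptom has probability 0.1, 0.7 or 0.9 when zero, one or two of its diseases are present. Let the prior odds be $\omega/27$ for $d_1$ and $1/27$ for the others. The nine couplings then equal $-g$, where $g=\frac12\ln(7/3)$, and the only nonzero $h_i$ is $h_1=\frac12\ln\omega$.

Let $I^+$ assert exactly the first three diseases and $I^-$ exactly the last three. The most likely interpretation switches from $I^-$ to $I^+$ at $\omega=1$. However, the margins are $3g\pm h_1$ for $d_1$ and $3g$ for the rest, so both interpretations are locked throughout $3/7<\omega<7/3$. A network that locks onto $I^-$ at $\omega=\frac12$ still holds it at $\omega=2$. This is one bit of memory. We now describe three features of networks that hold almost $n$ bits.

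**Explaining away is enough**

*Noisy-OR networks can have $2^{n-O(\log^2n)}$ locked interpretations.* Take $M_0$ from Eq. (9) with $\theta=\frac14$, and build the network of Section 3 from $M=(4M_0+\mathbf 1\mathbf 1^{\mathsf T})/5$. This matrix has rank $O(\log n)$ and off-diagonal entries in $[0,\frac25]$, so no coupling is positive.

For each nonzero coupling, introduce a positive finding whose parents are $i$, $j$ and a background disease known to be present. Give it the noisy-OR probability $1-q_02^{-t}$ when $t$ of the diseases $i,j$ are present. It contributes

$$J_{ij}=\tfrac14\ln\frac{(1-q_0)(1-q_0/4)}{(1-q_0/2)^2},$$

which takes every negative value as $q_0$ ranges over $(0,1)$. The priors can then be chosen to produce the required $h$.

**The retained interpretations can be very improbable**

In Eq. (8), pick $z\in\mathcal S$ and take $h=g+\gamma z/2$. For $x\in\mathcal S$,

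$$\ln\frac{P(z\mid e)}{P(x\mid e)}=(z-x)\cdot\big(h-\tfrac12M(z+x)\big)\ge\frac\gamma2\,\big|\{i:x_i\ne z_i\}\big| .$$

At most $2^{0.92n}$ points lie within Hamming distance $n/3$ of $z$. Hence all but an exponentially small fraction of $\mathcal S$ are less probable than $z$ by a factor of at least $\exp(\gamma n/6)$, although all of $\mathcal S$ is locked.

**A network that can sustain any opinion**

*To make every assignment to $n$ designated hypotheses part of a persistent interpretation in some network of the form (1), $\Theta(\log^2n)$ auxiliary hypotheses are necessary and sufficient.* If $a$ auxiliaries suffice, then $a\ge D(n+a)$, so necessity follows from (6).

For sufficiency, let the auxiliaries store the vector $Mx$. Take $M$ from Eq. (9) with $\theta=\frac14$ and rank $r=O(\log n)$. Couple the designated hypotheses by $\mathrm{Id}-M$, and set $h=0$. By Auerbach's lemma, the column space of $M$ has a basis $w_1,\dots,w_r$ with $\|w_a\|_\infty=1$ in which the coefficients of any vector $v$ are at most $\|v\|_\infty$ in magnitude.

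For $a\le r$ and $1\le t\le\lceil\log4rn\rceil$, introduce an auxiliary $y_{a,t}$, coupled to each designated $i$ with strength $n2^{-t}w_a(i)$. Every number in $[-n,n]$ is within $1/(4r)$ of a sum $\sum_t\pm n2^{-t}$. So for every $x$, some choice of $y$ contributes a field within $\frac14$ of $Mx$ in every coordinate. All designated margins are then at least $\frac34$. Finally, place each $y_{a,t}$ in its own clique of four auxiliaries, with couplings $2n^2$ and a common value.

Set every message to the coupling times the sender's value, except for the messages from designated to auxiliary hypotheses. Define those by Eq. (2), which for them involves only messages already set. They total at most $n^2/2$ in magnitude at any auxiliary. Hence each quantity $c$ leaving an auxiliary has the sender's sign and magnitude at least $4n^2-n^2/2$, which exceeds every coupling. Between designated hypotheses, $x_ic_{i\to j}\ge\frac12>|J_{ij}|$. Thus Eq. (2) holds everywhere, and all beliefs have the intended signs.

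## 5. Coping with Hysteresis

Two natural ways to limit this memory are to keep the network sparse and to merge findings that bear on the same hypotheses.

**Sparsity**

*Suppose each hypothesis is coupled to at most $\Delta$ others, where $\Delta$ is sufficiently large and $n\ge\Delta^2$. Then the largest number of persistent interpretations is $2^{\,n-\Theta(n\log\Delta/\Delta)}$.* This is the rate Hastings [2016] found for local maxima, and the argument follows his ideas. The additional point is that the margin (3) can be met at this rate.

Arrange the hypotheses in $q\times q$ arrays, the last possibly incomplete, with $q=\lfloor\Delta/3\rfloor+1$. A *line* is a row, a column, or a set of cells $(a,b)$ with $a+b$ constant modulo $q$. Two cells share at most one line, and we give them coupling $-1$ if they do. In each array, some list of line sums is shared by at least a fraction $(q+1)^{-3q}$ of the assignments. Let $h_i$ be the total of the three listed sums through $i$. All those assignments have $s_i=3$ and are locked.

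For the converse, define $\mu$ and $K$ for the given network as in Section 3. Let $\tau_i$ be the $\lceil\sqrt\Delta\rceil$-th largest of the $|J_{ij}|$, and put $\alpha_i=\mu(|H_i|\le8\Delta^{1/8}\tau_i)$. Choose a set $R$ by including each hypothesis independently with probability $\Delta^{-7/8}$.

Given $i\in R$, with probability at least $\frac12$ the set $R$ contains no $j$ with $|J_{ij}|>\tau_i$ and at most $4\Delta^{1/8}$ neighbors of $i$. In that case the values outside $R$ determine $x_i$ with $\mu$-probability at least $1-\alpha_i$. Hence

$$K\ge\tfrac12\Delta^{-7/8}\sum_i(1-\alpha_i).$$

If $\tau_i=0$, then $\alpha_i=0$. Otherwise we use the bound of Erdős [1945]: a sum of $t$ randomly signed terms, each of magnitude at least $\tau$, lies in a given interval of length $\tau$ with probability at most $t^{-1/2}$. So the event defining $\alpha_i$ has uniform probability at most $17\Delta^{-1/8}$, and the set of neighbors of $i$ has deficiency at least $\alpha_i\log(\Delta^{1/8}/17)-1$. Each hypothesis lies in at most $\Delta$ such sets, so by Shearer's entropy inequality these deficiencies sum to at most $\Delta K$.

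If $\sum_i\alpha_i\le n/2$, the first estimate gives $K=\Omega(n\log\Delta/\Delta)$. Otherwise the second does.

**Merging**

The assumption of one finding per pair is needed for the lower bounds on $D(n)$. Suppose that every pair shares three unmerged findings, each with coupling $-\frac13$, and let $h_i=n\bmod2$. Every $x$ with $\sum_ix_i=n\bmod2$ has $s_i=1>\frac23$, and the argument following (3) applies to each finding separately. The network then sustains $\binom n{\lfloor n/2\rfloor}$ interpretations, as many as direct feedback. Merging duplicate findings therefore lowers the worst-case count by a factor $n^{\Omega(\log n)}$.

This gain is not explained by optimality on induced trees and single loops. When all couplings are nonzero, such sets contain at most three hypotheses. For suitable $a$ and $b$, the function

$$-\Big(\sum_ix_i-a\Big)^2-\Big(\sum_i i\,x_i-b\Big)^2$$

has at least $2^n/(n+1)^3$ global maxima, any two differing in at least four places, and all its couplings are nonzero. That optimality property alone thus permits a shortfall of $O(\log n)$.

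Our results concern the worst case, and they do not say how much a typical network remembers. We also have not determined whether $D(n)/\log^2n$ converges. By (5), it does if $\rho(n,\theta)/\log n$ has a limit for $\theta$ near $\frac12$ that is continuous at $\frac12$. As for Pearl's two accounts of irreversible belief, they differ little in how much of the past they can preserve. Direct feedback can retain $n-\frac12\log n-O(1)$ bits, and echo-free messages traveling around loops can retain $n-\Theta(\log^2n)$.
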